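\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cdet}{{\rm cost}_{\rm det}}
\newcommand{\cran}{{\rm cost}_{\rm ran}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Complexity of Multilevel Optimization\\ for Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward model of an inverse problem is usually available only through a
hierarchy of discretizations of increasing cost. We determine, up to constant
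factors, the least cost at which any algorithm can compute the Tikhonov
regularized solution of a linear problem from such a hierarchy. If accuracy
$2^{-j}$ costs $l_j$, the answer is governed by the $\ell^{1/2}$ quasi-norm of
the sequence $(2^{-j}l_j)_j$ for deterministic algorithms, and by its
$\ell^{2/3}$ quasi-norm for randomized algorithms. When cost is inversely
proportional to error, as for linear finite elements in two dimensions, the two
complexities at fixed relative accuracy are $\kappa\log^2\kappa$ and
$\kappa\log^{3/2}\kappa$, where $\kappa^{-2}$ is the regularization parameter.
Randomization therefore gains an unbounded factor, which it cannot do with an
exact forward model. We also determine the deterministic complexity under every
prescribed decay of the singular values.
\end{abstract}

{\bf keywords} multilevel methods, inverse problems, oracle complexity, randomization

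\section{Introduction}

Solving an inverse problem takes many evaluations of the forward model, and the
number grows as the regularization is weakened. Multilevel methods try to carry
out most of these evaluations on cheap discretizations. For computing an
expectation, the multilevel Monte Carlo theorem \cite{Giles} says how to
distribute the work over the levels. We ask the same question for inversion,
and we ask for a distribution that no algorithm can improve.

Our starting point is the framework of Weissmann, Wilson and Zech \cite{WWZ}, in
which an evaluation with error $l^{-\alpha}$ costs $l$. For a given iteration
with contraction factor $c$ they find the quasi-optimal sequence of levels. It
increases geometrically and saves a logarithm of the tolerance over a single
level. However, its last $(1-c)^{-1}$ steps are all within a constant factor of
the finest level. With regularization parameter $\lambda$, this amounts to
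$\kappa=\lambda^{-1/2}$ fine evaluations even for accelerated gradient descent.
How much of this work is necessary is left open.

Optimal accuracy schedules for given methods are also derived in \cite{VDG}, and
inexact Krylov methods relax the accuracy as the residual falls \cite{SS}.
Multilevel preconditioners for Tikhonov regularization \cite{Rieder,DD} use few
fine evaluations, provided the coarsest grid is fine enough relative to
$\lambda$. For convex objectives with absolute gradient errors, Paing and Jacot
\cite{PJ} show that a randomized multilevel gradient method costs as much as one
accurate gradient if $\alpha<1/2$; see also \cite{Hu}. Their lower bound is the
price of that one gradient, so it leaves the dependence on the condition number
open for $\alpha\ge1/2$. With exact matrix-vector products, the optimal number of
products is of order $\kappa\log(1/\eps)$, for deterministic \cite{Nem} and
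randomized \cite{DEM,Shamir} algorithms alike. All these lower bounds concern a
single level of accuracy. We are not aware of one that captures the interaction
between the levels of a hierarchy.

\paragraph{Contributions}
\begin{itemize}
\item We determine the deterministic and the randomized complexity of Tikhonov
  regularization, jointly in the regularization parameter and the tolerance,
  for every cost sequence whose successive ratios are bounded and bounded away
  from one (Theorem~\ref{thm:main}). The deterministic result extends to
  arbitrary singular value decay (Theorem~\ref{thm:decay}).
\item The main work lies in two lower bounds that couple all levels. Against
  deterministic algorithms, an adversary repeatedly shortens the part of a chain
  that has been explored with coarse models only. Against randomized
  algorithms, we spread the solution over a tree, so that the sequence of
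  queried levels has to dominate a random word along a subsequence.
\item Two explicit multilevel cycles attain these bounds. They adapt known
  splitting and variance reduction ideas, credited in \S\ref{sec:upper}. They
  need no condition on the coarsest level and lose no constant factor per level.
\end{itemize}

\paragraph{Outline} \S\ref{sec:model} fixes the problem and the cost model, and
\S\ref{sec:main} states the results. The algorithms are described in
\S\ref{sec:upper} and the lower bounds in \S\ref{sec:lower}. The appendices
contain the proofs.

\paragraph{Notation} Unmarked norms are Euclidean or spectral, and
$\sigma_1(F)\ge\sigma_2(F)\ge\dots$ are the singular values of $F$. For a finite
nonnegative sequence, $\|w\|_p=(\sum_jw_j^p)^{1/p}$. Unless stated otherwise, the
constants in $\lesssim$ and $\simeq$ depend only on $\gamma_1,\gamma_2$ from
Assumption~\ref{ass:model}.

\section{Inverse problems with a hierarchy of forward models}\label{sec:model}

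Let $F\in\R^{n_y\times n_x}$ be the forward model and $y\in\R^{n_y}$ the data.
Once the noise and prior covariances are absorbed into $F$ and $y$, the Tikhonov
objective is
\[
  \Phi(x)=\tfrac12\|Fx-y\|^2+\tfrac\lambda2\|x\|^2 .
\]
Its minimizer $x_*$ is also the posterior mean of the associated Gaussian model.

\begin{assumption}\label{ass:model}
Positive costs $(l_j)_{j\ge1}$ with
$1<\gamma_1\le l_{j+1}/l_j\le\gamma_2$ are fixed.
\begin{enumerate}
\item {\bf hierarchy:} An instance consists of $y$, $F$ and matrices $F_j$ with
  $F_0=0$ and $\|F-F_j\|\le2^{-j}$ for all $j\ge0$.
\item {\bf cost model:} An algorithm knows $y$, the dimensions and all
  parameters. A query of level $j\ge1$ returns $F_jv$ or $F_j^\top v$ and costs
  $l_j$. Levels and vectors may be chosen adaptively. As in \cite{WWZ}, only
  queries are charged.
\end{enumerate}
\end{assumption}

\begin{definition}[Complexity]
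$\cdet(\lambda,\eps)$ is the infimum of all $\cC$ such that, in all dimensions,
some deterministic algorithm spends at most $\cC$ on every instance and returns
$\hat x$ with
\begin{equation}\label{eq:goal}
  \Phi(\hat x)-\Phi(x_*)\le\eps^2\,\Phi(x_*).
\end{equation}
$\cran(\lambda,\eps)$ is defined in the same way for randomized algorithms, with
the cost and the left side of \eqref{eq:goal} taken in expectation.
\end{definition}

Throughout, $0<\lambda\le1/4$, $0<\eps\le1/8$, and
\[
  \mu=\sqrt\lambda,\quad \kappa=1/\mu,\quad J=\lceil\log_2\kappa\rceil,\quad
  q=\lceil\log_2(1/\eps)\rceil,\quad w_j=2^{-j}l_j,\quad R^2=2\Phi(x_*)/\lambda .
\]
By strong convexity, \eqref{eq:goal} implies
\begin{equation}\label{eq:dist}
  \|\hat x-x_*\|^2\le\eps^2R^2 .
\end{equation}
Our upper bounds achieve \eqref{eq:goal} and our lower bounds use only
\eqref{eq:dist}, so all results hold for both criteria.

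\begin{example}\label{ex:fem}
If error $l^{-\alpha}$ in operator norm costs $l$, rounding to dyadic accuracies
gives $l_j=2^{j/\alpha}$ and changes costs by a bounded factor. The running
example of \cite{WWZ} recovers the source term of an elliptic equation on a
polygon, discretized by linear finite elements. There $\alpha=1$, and hence
$w_j=1$ for all $j$.
\end{example}

\section{The complexity of multilevel optimization}\label{sec:main}

\subsection{Bounded forward operators}

\begin{theorem}[Multilevel complexity]\label{thm:main}
Under Assumption~\ref{ass:model},
\begin{align*}
  \cdet(\lambda,\eps)&\simeq l_{J+q}+q\kappa\Big(\sum_{j=1}^Jw_j^{1/2}\Big)^{2},&
  \cran(\lambda,\eps)&\simeq l_{J+q}+q\kappa\Big(\sum_{j=1}^Jw_j^{2/3}\Big)^{3/2}.
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The first term is the price of one evaluation with error $\eps\sqrt\lambda$. To
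interpret the second, apply the count $q\kappa$ for exact products to an operator
of norm $2^{-j}$. This suggests $q\kappa2^{-j}$ queries of level $j$, and a total
cost of $q\kappa\sum_jw_j$. The theorem shows that these counts cannot be attained
on all levels at once. It gives the exact overhead, and shows that randomization
removes a part of it. Summing the series gives the following.

\begin{corollary}\label{cor:power}
For $l_j=2^{j/\alpha}$, with constants depending only on $\alpha$,
\[
\begin{array}{c|c|c}
 &\cdet(\lambda,\eps)\simeq&\cran(\lambda,\eps)\simeq\\\hline
 \alpha<1&(\kappa/\eps)^{1/\alpha}&(\kappa/\eps)^{1/\alpha}\\
 \alpha=1&\kappa/\eps+\kappa\log^2(\kappa)\log(1/\eps)&
          \kappa/\eps+\kappa\log^{3/2}(\kappa)\log(1/\eps)\\
 \alpha>1&(\kappa/\eps)^{1/\alpha}+\kappa\log(1/\eps)&
          (\kappa/\eps)^{1/\alpha}+\kappa\log(1/\eps)
\end{array}
\]
\end{corollary}

For comparison, $\kappa$ evaluations on the finest level cost
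$\kappa(\kappa/\eps)^{1/\alpha}$. If $\alpha\ne1$, one end of the hierarchy
dominates, and single-level arguments account for the lower bound. If
$\alpha=1$, all levels contribute, and both constructions of \S\ref{sec:lower}
are needed.

\subsection{Decaying singular values}

Forward operators of ill-posed problems are typically compact. Fix
$1=s_1\ge s_2\ge\dots\ge0$, and let $\cdet^s$ be the deterministic complexity over
the instances with $\sigma_i(F)\le s_i$ for all $i$. Let $J_0$ be the smallest
$j\in\{1,\dots,J\}$ with $s_{q2^{J-j}}\ge2^{-j}$, and put $J_0=J$ if there is
none. The decay removes exactly the levels below $J_0$.

\begin{theorem}[Complexity under spectral decay]\label{thm:decay}
With constants independent of $s$,
\[
  \cdet^s(\lambda,\eps)\simeq l_{J+q}+q\kappa\Big(\sum_{j=J_0}^Jw_j^{1/2}\Big)^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:decay}.\end{proof}

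\begin{example}[Continuation of Example~\ref{ex:fem}]
Fix $\eps$ and $\beta>0$, and let $s_i=i^{-\beta}$. As $\kappa\to\infty$,
$2^{J_0}$ is of order $\kappa^{\beta/(1+\beta)}$. The complexity is of order
$\kappa^{1/\alpha}$ if $\alpha<1$, of order $\kappa\log^2\kappa$ if $\alpha=1$,
and of order $\kappa^{(1+\beta/\alpha)/(1+\beta)}$ if $\alpha>1$. Thus the squared
logarithm survives every polynomial decay. For $\alpha>1$ the complexity exceeds,
by a power of $\kappa$, both the price $\kappa^{1/\alpha}$ of one fine evaluation
and the number $\kappa^{1/(1+\beta)}$ of exact products that suffice.
\end{example}

\section{Optimal multilevel methods}\label{sec:upper}

Define the skew-symmetric operator $S(x,p)=(F^\top p,-Fx)$, and define $S_j$ from
$F_j$ in the same way. The vector $z_*=(x_*,(Fx_*-y)/\mu)$ solves
$(\mu+S)z_*=(0,-y)$ and has norm $R$. For $z=(x,p)$, skew-symmetry gives
\begin{equation}\label{eq:energy}
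  \|(\mu+S)(z-z_*)\|^2=\mu^2\|z-z_*\|^2+\|S(z-z_*)\|^2\ge2(\Phi(x)-\Phi(x_*)).
\end{equation}
Put $\bar J=J+4$ and write
\[
  \bar S:=S_{\bar J}=\sum_{j=1}^{\bar J}D_j,\qquad D_j=S_j-S_{j-1},\qquad
  \|D_j\|\le L_j:=3\cdot2^{-j}.
\]
A \emph{cycle} takes a vector $r$ and approximates $z^\circ=(\mu+\bar S)^{-1}r$.
It runs over the time interval $[0,1]$ and visits level $j$ about $N_j$ times.
Between visits, $D_j$ is frozen at an \emph{anchor} $a_j$, initially zero. The
cycle produces a path $z(t)$ and returns $u=\int_0^1z(t)\,dt$. We set
$m_j=L_j/N_j$.

\subsection{Deterministic cycle}

For each $j$, divide $[0,1]$ into $N_j$ equal intervals. Define the piecewise
constant path $z$ by the explicit equation
\begin{equation}\label{eq:detcycle}
  \mu z-r+\sum_j\big[D_ja_j+L_j(z-a_j)\big]=0 .
\end{equation}
At the end of an interval of level $j$, on which $z$ has mean $\bar z$, update
\[
  a_j\leftarrow\bar z-L_j^{-1}D_j(\bar z-a_j).
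\]
This takes two products with $D_j$ per interval. The update is the correction
step of Tseng \cite{Tseng}, applied to a time average. Using one proximal term per
time scale is close to the primal-dual method of Zhang and Jaillet \cite{ZJ}.
Recursive sliding \cite{KB} also separates evaluation counts, optimally for a
bounded number of components.

\begin{lemma}\label{lem:det}
The deterministic cycle satisfies $\|(\mu+\bar S)u-r\|\le2\|m\|_1\|z^\circ\|$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:detcycle}.\end{proof}

\subsection{Randomized cycle}

Let $M=\|m\|_2$ and $\rho_j=2L_jm_j/M$. Give level $j$ an independent Poisson
clock of rate $N_j$. Start at $z=0$. Between rings, follow the equation
\[
  M\dot z=-\Big(\mu z-r+\sum_j\big[D_ja_j+\rho_j(z-a_j)\big]\Big),
\]
which has a closed form solution. When clock $j$ rings, update simultaneously
\[
  z\leftarrow z-(MN_j)^{-1}D_j(z-a_j),\qquad a_j\leftarrow z .
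\]
This takes one product with $D_j$ per ring. It is a multilevel form of the
variance reduction of Alacaoglu and Malitsky \cite{AM}. Poisson clocks for the
levels also appear in \cite{PJ}.

\begin{lemma}\label{lem:ran}
The randomized cycle satisfies
$(\E\|(\mu+\bar S)u-r\|^2)^{1/2}\le10\|m\|_2\|z^\circ\|$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:rancycle}.\end{proof}

\subsection{Choice of levels}

For the deterministic and the randomized cycle, respectively, choose
\begin{equation}\label{eq:N}
  N_j=96\,\kappa2^{-j}w_j^{-1/2}\sum_{i}w_i^{1/2},\qquad
  N_j=480\,\kappa2^{-j}w_j^{-1/3}\Big(\sum_{i}w_i^{2/3}\Big)^{1/2},
\end{equation}
where the sums run over the levels of the cycle. The first of these numbers
exceeds one, and we round it up to a power of two. We use the cycles inside
iterative refinement, with increasing levels as in \cite{WWZ}:
\begin{equation}\label{eq:outer}
  z_0=0,\qquad r_i=(0,-y)-(\mu+S_{\bar J+i})z_i,\qquad z_{i+1}=z_i+{\rm cycle}(r_i).
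\end{equation}

\begin{proposition}[Upper bounds]\label{prop:upper}
With either cycle, the first component of $z_q$ satisfies \eqref{eq:goal}, and
the cost is at most a constant times the corresponding expression in
Theorem~\ref{thm:main}. For the randomized cycle both claims hold in expectation.
\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Deterministic algorithms}

The classical resisting oracle \cite{Nem} reveals a bidiagonal matrix one
coordinate at a time. The solution decays exponentially along this chain, and an
algorithm has to travel far enough to capture it. We measure the length of the
chain by a quantity called mass. On a stretch during which no query of level
$\ge j$ was made, the adversary can still change the matrix by $2^{-j}$. We show
that such a change can reduce the mass of the stretch, and that the reductions on
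different levels multiply.

\begin{proposition}\label{prop:det}
Let $\emptyset\ne\cJ\subseteq\{1,\dots,J-16\}$ and $\cC>0$. In sufficiently large
dimensions, for every deterministic algorithm that never spends more than $\cC$
there is an instance with $\|F\|\le\sum_{j\in\cJ}2^{-j}$ and
${\rm rank}\,F\le1+\cC/l_{\min\cJ}$ on which \eqref{eq:dist} implies
\[
  \cC\gtrsim q\kappa\Big(\sum_{j\in\cJ}w_j^{1/2}\Big)^2 .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:det}.\end{proof}

\subsection{Randomized algorithms}

Here the instance cannot depend on the sequence of queried levels. We therefore
put all sequences into one instance. The matrix lives on a tree whose branches
are labelled by levels, and a branch labelled $j$ is absent from $F_i$ for $i<j$.
An algorithm reaches a leaf only if it queries high enough levels in the right
order.

\begin{proposition}\label{prop:ran}
If $J\ge17$, then
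$\cran(\lambda,\eps)+l_J\gtrsim q\kappa\big(\sum_{j=1}^{J-16}w_j^{2/3}\big)^{3/2}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:ran}.\end{proof}

\section{Conclusion}

We have determined the cost of linear Tikhonov regularization from a hierarchy
of forward models, with and without randomization. Our optimal methods keep
returning to the coarse levels, and they save a power of the condition number
over the increasing schedule of \cite{WWZ}. The lower bounds are worst-case
statements about black-box access, and a particular PDE may have structure that
permits faster methods. The instance behind the randomized lower bound has very
large rank, so the randomized counterpart of Theorem~\ref{thm:decay} remains open.

\appendix

\section{Proofs of the main theorems}

We use three consequences of the growth condition on $(l_j)$. First,
$ql_J\lesssim l_{J+q}$. Second, neighbouring $w_j$ are comparable. Hence a
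nonempty sum of $w_j^{1/2}$ or $w_j^{2/3}$ over an interval changes by a bounded
factor when the endpoints move by a bounded amount. Third, if a sequence of
queries costs at most $\cC$ and contains $N(j)$ queries of level $\ge j$, then
\begin{equation}\label{eq:count}
  \sum_jl_jN(j)\le\frac{\gamma_1}{\gamma_1-1}\,\cC .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The upper bounds are Proposition~\ref{prop:upper}. A standard two-point argument
shows that
\begin{equation}\label{eq:one}
  \cdet\ge\cran\gtrsim l_{J+q}.
\end{equation}
Indeed, let $k=J+q-3$ and $f=2^{-k}\ge2\eps\mu$. Take the scalar instances $y=1$,
$F=\pm f$, with $F_j=0$ for $j\le k$ and $F_j=F$ for $j>k$. Their minimizers have
opposite signs and satisfy $x_*^2/R^2=f^2/(f^2+\mu^2)>2\eps^2$. For a fixed random
seed, the two runs agree until a level above $k$ is queried. If this happened
with probability at most $1/2$, the mean squared error averaged over both signs
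would be at least $x_*^2/2>\eps^2R^2$. So the expected cost is at least
$l_{k+1}/2\gtrsim l_{J+q}$.

If $J\le16$, the second terms in the theorem are $\lesssim ql_J\lesssim l_{J+q}$.
Otherwise combine \eqref{eq:one} with Proposition~\ref{prop:det} for
$\cJ=\{1,\dots,J-16\}$, and with Proposition~\ref{prop:ran}. \qed

\subsection{Proof of Theorem~\ref{thm:decay}}\label{app:decay}

\emph{Upper bound.} For $J_0=1$ use Theorem~\ref{thm:main}. Otherwise put
$k=J_0-1$ and $n=q2^{J-k}$. By the definition of $J_0$,
$\sigma_n(F_k)\le s_n+2^{-k}<L_k$. We remove the large directions of $S_k$ as we
meet them, an idea also used in \cite{KOS}.

Maintain a subspace $V$ on which $S_k$ is known, initially $\{0\}$. Let $Q$ be the
orthogonal projection onto $V^\perp$. Redefine $D_k=QS_kQ$ and put $B=S_k-D_k$.
Both are skew-symmetric, and $B$ is known explicitly. Run \eqref{eq:outer} with
the deterministic cycle on the levels $k,\dots,\bar J$, adding the term $Bz$ to
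the left side of \eqref{eq:detcycle}. The $N_j$ are nonincreasing powers of two,
so $z$ is constant on each interval of level $k$. At the start of such an
interval, compute $z$ and test whether
\begin{equation}\label{eq:test}
  \|D_k(z-a_k)\|\le L_k\|z-a_k\| .
\end{equation}
If the test fails, let $v$ and $v'$ be the normalizations of $Q(z-a_k)$ and
$D_kv$. Add $v,v',S_kv,S_kv'$ to $V$ and restart the interval. This takes $O(1)$
queries of level $k$. We keep $V$ from one cycle to the next.

The vectors $v,v'$ are orthonormal, are orthogonal to the previous $V$, and
satisfy $\langle v',S_kv\rangle>L_k$. After $i$ failures, the compression of $S_k$
to the span of all these pairs is therefore block diagonal, with $2i$ singular
values above $L_k$. The nonzero singular values of $S_k$ are those of $F_k$, each
taken twice. Hence $i<n$, and all failures together cost
$\lesssim nl_k\lesssim q\kappa w_{J_0}$.

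The proof of Lemma~\ref{lem:det} treats each interval separately. It uses only
\eqref{eq:g}, which still holds, skew-symmetry, and the inequality
\eqref{eq:test} on each level. Thus the lemma and the proof of
Proposition~\ref{prop:upper} apply, with sums over $k\le j\le\bar J$.

\emph{Lower bound.} The instances used for \eqref{eq:one} are admissible, which
settles the case $J_0\ge J-16$. Otherwise let
$\Sigma=\sum_{J_0<j\le J-16}w_j^{1/2}$, and let $\cJ$ consist of those $j$ in this
range with $l_j\ge2^{J_0}\Sigma^2/25$. The other $j$ contribute at most
$\frac\Sigma5\sum_{i\ge1}2^{-i/2}\le\Sigma/2$, so
$\sum_{j\in\cJ}w_j^{1/2}\ge\Sigma/2$.

Take an algorithm that succeeds at cost $\cC$ on all admissible instances, and
stop it on other instances before it exceeds $\cC$. If
$1+25\cC/(2^{J_0}\Sigma^2)>q2^{J-J_0}$, then $\cC\gtrsim q\kappa\Sigma^2$ directly.
If not, the instance of Proposition~\ref{prop:det} has rank at most $q2^{J-J_0}$
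and norm at most $2^{-J_0}\le s_{q2^{J-J_0}}$. It is then admissible, and again
$\cC\gtrsim q\kappa\Sigma^2$. \qed

\section{Proofs of Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:det}}\label{app:detcycle}

With $g_j=(L_j-D_j)(z-a_j)$, equation \eqref{eq:detcycle} reads
\begin{equation}\label{eq:g}
  (\mu+\bar S)(z-z^\circ)+\sum_jg_j=0 .
\end{equation}
In particular $\sum_j\langle g_j,z-z^\circ\rangle\le0$. Consider an interval $I$
of level $j$, with anchor $a$, updated anchor $a^+$ and mean $\bar z$. The update
gives $\int_Ig_j=m_j(a^+-a)$. By skew-symmetry,
\[
  \int_I\langle g_j,z-z^\circ\rangle
  =m_j\langle a^+-a,\bar z-z^\circ\rangle+L_j\int_I\|z-\bar z\|^2 .
\]
Moreover,
\[
  2\langle a^+-a,\bar z-z^\circ\rangle
  =\|a^+-z^\circ\|^2-\|a-z^\circ\|^2+\|a-\bar z\|^2-\|a^+-\bar z\|^2,
\]
and $\|a^+-\bar z\|=\|D_j(\bar z-a)\|/L_j\le\|a-\bar z\|$. Summing over all
intervals and levels, the final anchors satisfy
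$\sum_jm_j\|a_j-z^\circ\|^2\le\|m\|_1\|z^\circ\|^2$. Integrating \eqref{eq:g} gives
$(\mu+\bar S)u-r=-\sum_jm_ja_j$. By the Cauchy--Schwarz inequality, the norm of
this vector is at most
$\|m\|_1\|z^\circ\|+\sum_jm_j\|a_j-z^\circ\|\le2\|m\|_1\|z^\circ\|$. \qed

\subsection{Proof of Lemma~\ref{lem:ran}}\label{app:rancycle}

The state grows at most geometrically in the number of rings, so all moments
below are finite. We have $\sum_j\rho_j/N_j=2M$, $L_j^2/N_j=M\rho_j/2$ and
$\rho_j\le2L_j$. Put
\[
  \mathcal V=M\|z-z^\circ\|^2+\sum_j\frac{\rho_j}{N_j}\|a_j-z^\circ\|^2,\qquad
  Y=Mz+\sum_j\frac{\rho_j}{N_j}a_j .
\]
Adding the contributions of the flow and of the jumps, the generator applied to
$\mathcal V$ equals
\[
  -2\mu\|z-z^\circ\|^2+\sum_j\Big(\frac{\|D_j(z-a_j)\|^2}{MN_j}-\rho_j\|z-a_j\|^2\Big)
  \le-\frac12\sum_j\rho_j\|z-a_j\|^2 .
\]
Hence
$\E\mathcal V(1)+\frac12\E\int_0^1\sum_j\rho_j\|z-a_j\|^2\le3M\|z^\circ\|^2$.

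At a ring of clock $j$, $Y$ jumps by $(\rho_j-D_j)(z-a_j)/N_j$. The generator
applied to $Y$ is therefore $r-(\mu+\bar S)z$. It follows that
$(\mu+\bar S)u-r=X-Y(1)$, where $X$ is the compensated sum of the jumps. Since
$\|\rho_j-D_j\|^2\le5L_j^2$,
\[
  \E\|X\|^2\le\E\int_0^1\sum_j\frac{5L_j^2}{N_j}\|z-a_j\|^2\le15M^2\|z^\circ\|^2 .
\]
Also $\|Y-3Mz^\circ\|^2\le3M\mathcal V$, so
$(\E\|Y(1)\|^2)^{1/2}\le6M\|z^\circ\|$. Finally, $6+\sqrt{15}<10$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

In the randomized case, read all norms of vectors as root mean square norms and
apply Lemma~\ref{lem:ran} conditionally on $z_i$. Let $\eta=1/16$. Then
$\|S-S_{\bar J+i}\|\le\eta\mu2^{-i}$. By \eqref{eq:N}, either cycle with input
$r_i$ satisfies $\|(\mu+\bar S)u-r_i\|\le\eta\mu\|z^\circ\|$, and hence
$\|u\|\le(1+\eta)\|z^\circ\|$.

Suppose $\|z_i-z_*\|\le2^{-i}R$, which holds for $i=0$. Then $\|z_i\|\le2R$. From
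$r_i=(\mu+S)(z_*-z_i)+(S-S_{\bar J+i})z_i$ we obtain
$\|z^\circ\|\le(1+3\eta)2^{-i}R$. Therefore
\[
  (\mu+S)(z_{i+1}-z_*)=(S-S_{\bar J+i})z_i+\big[(\mu+\bar S)u-r_i\big]+(S-\bar S)u
\]
has norm at most $\eta\,[2+(2+\eta)(1+3\eta)]\,\mu2^{-i}R\le\mu2^{-i-1}R$. By
\eqref{eq:energy} this closes the induction, and for $i+1=q$ it gives
\eqref{eq:goal}.

The residuals cost $2\sum_{i<q}l_{\bar J+i}\lesssim l_{J+q}$. A cycle costs
$\lesssim\sum_jl_jN_j$. With $w=(w_j)_{j\le\bar J}$, this sum is
$\lesssim\kappa\|w\|_{1/2}$ for the deterministic cycle and
$\lesssim\kappa\|w\|_{2/3}$ for the randomized one. \qed

\section{Proof of Proposition~\ref{prop:det}}\label{app:det}

\subsection{Blocks and their mass}

A \emph{block of mass $M$} is a triple $(A,a,b)$, consisting of an invertible
matrix and two vectors, such that $G=A^{-1}$, $g=Ga$ and $h=G^\top b$ satisfy
\[
  b^\top Ga=1,\qquad\|g\|^2=\|h\|^2=M,\qquad\|G\|\le M .
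\]
The \emph{scalar block} of mass $M$ is $(M^{-1},M^{-1/2},M^{-1/2})$.

The \emph{concatenation} $(A,a,b)$ of blocks $(A_i,a_i,b_i)$, $i=1,\dots,k$, has
diagonal blocks $A_i$ and subdiagonal blocks $-a_ib_{i-1}^\top$, with
$a=(a_1,0,\dots,0)$ and $b=(0,\dots,0,b_k)$. Multiplying out shows that $G$ is
block lower triangular, with $G_{ii}=G_i$ and $G_{ij}=g_ih_j^\top$ for $i>j$.
Consequently $g=(g_i)_i$, $h=(h_i)_i$ and $b^\top Ga=1$. With $M=\sum_iM_i$, the
Frobenius norm of the off-diagonal part gives
\begin{equation}\label{eq:G}
  \|G\|\le\max_iM_i+M/\sqrt2 .
\end{equation}

The first lemma bounds the decay of the solution in terms of mass.

\begin{lemma}\label{lem:decay}
Let $(A,a,b)$ be a concatenation of blocks of masses at most $\kappa/10$ and total
mass $T$, ending with the scalar block of mass $\kappa/10$. If $F=A$ and $y$ is a
multiple of $a$, then the square of the last coordinate of $x_*$ is at least
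$\frac15e^{-4\mu T}R^2$.
\end{lemma}
\begin{proof}
Put $p=(y-Ax_*)/\mu$, so that $A^\top p=\mu x_*$. Split $x_*=(x_i)_{i\le k}$ and
$p=(p_i)_{i\le k}$ into blocks. Define $\xi_0$ by $y=\xi_0a$, and set
$\xi_i=b_i^\top x_i$, $\eta_{i-1}=a_i^\top p_i$ and $\eta_k=0$. The equations for
$x_*$ and $p$ become
\[
  x_i+\mu G_ip_i=\xi_{i-1}g_i,\qquad p_i-\mu G_i^\top x_i=\eta_ih_i .
\]
The operator on the left is the identity plus a skew-symmetric matrix. Hence
$\|x_i\|^2+\|p_i\|^2\le M_i(\xi_{i-1}^2+\eta_i^2)$. Multiplying the two equations by
$b_i^\top$ and $a_i^\top$ gives $\xi_{i-1}-\xi_i=\mu h_i^\top p_i$ and
$\eta_{i-1}-\eta_i=\mu g_i^\top x_i$. Thus $\zeta_i=(\xi_i,\eta_i)$ satisfies
\[
  \|\zeta_{i-1}-\zeta_i\|\le\mu M_i\big(\|\zeta_i\|+\|\zeta_{i-1}-\zeta_i\|\big).
\]
So $\|\zeta_{i-1}\|\le\|\zeta_i\|/(1-\mu M_i)\le e^{2\mu M_i}\|\zeta_i\|$, and
$10\mu x_k^2=\|\zeta_k\|^2\ge e^{-4\mu T}\|\zeta_0\|^2$. It remains to note that
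$\mu R^2=y^\top p=\xi_0\eta_0\le\|\zeta_0\|^2/2$.
\end{proof}

The next lemma is the key step. A small perturbation reduces the mass of a long
concatenation, and the result is again a block.

\begin{lemma}[Shortening]\label{lem:short}
Let $(A,a,b)$ be a concatenation of blocks of total mass $M$, each of mass at
most $M/60$. For $0\le\theta\le1/50$ there is $A'$ with
$\|A'-A\|\le750\,\theta/M$ such that $(A',a,b)$ is a block of mass $(1-\theta)M$.
\end{lemma}
\begin{proof}
By \eqref{eq:G}, $\|G\|\le(1-\theta)M$. Split the blocks into a left and a right
part whose masses $M_-$ and $M_+$ are within $M/60$ of $M/2$. Define $f_i=h_i/M_-$
on the left and $f_i=-h_i/M_+$ on the right. Then $h^\top f=0$ and
$\|f\|^2=1/M_-+1/M_+\le5/M$.

The partial sums $\phi_i=\sum_{j\le i}h_j^\top f_j$ rise from $0$ to $1$ and return
to $0$, linearly in the accumulated mass on each part. Hence
$\sum_iM_i(\phi_{i-1}+\phi_i)/2=M/2$. We also have
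$|g_i^\top G_if_i|\le M_i|\phi_i-\phi_{i-1}|$. Therefore
\[
  g^\top Gf=\sum_i\big(M_i\phi_{i-1}+g_i^\top G_if_i\big)
  \ge\frac M2-\frac32\sum_iM_i|\phi_i-\phi_{i-1}|\ge0.45M .
\]
It follows that $0.45\sqrt M\le\|Gf\|\le\sqrt{5M}$. The unit vector
$v=Gf/\|Gf\|$ thus satisfies
\[
  b^\top v=0,\qquad(g^\top v)^2\ge M/25,\qquad\|Av\|\le5/M .
\]
Choose $\tau\in[0,1]$ with $(2\tau-\tau^2)(g^\top v)^2=\theta M$. Then
$\tau\le25\theta\le1/2$. The contraction $P=I-\tau vv^\top$ satisfies
\[
  Pb=b,\qquad\|Pg\|^2=(1-\theta)M,\qquad\|P^{-1}\|\le2,\qquad
  \|A(P^{-1}-I)\|\le250\,\theta/M .
\]
The triple $(A^\top,b,a)$ is the concatenation of the blocks
$(A_i^\top,b_i,a_i)$ in reverse order. The same construction therefore gives a
symmetric contraction $Q$ with $Qa=a$, $\|Qh\|^2=(1-\theta)M$, $\|Q^{-1}\|\le2$ and
$\|(Q^{-1}-I)A\|\le250\,\theta/M$.

Put $A'=Q^{-1}AP^{-1}$. Its inverse $G'=PGQ$ satisfies $G'a=Pg$,
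$G'^\top b=Qh$, $b^\top G'a=1$ and $\|G'\|\le\|G\|$. The norm bound follows from
$A'-A=Q^{-1}A(P^{-1}-I)+(Q^{-1}-I)A$.
\end{proof}

\subsection{The adversary}

\emph{Parameters.} Choose a residue class modulo $16$ that carries at least $1/16$
of $\sum_{j\in\cJ}w_j^{1/2}$, and let $k_1<\dots<k_n$ be its elements in $\cJ$. Put
\[
  \Sigma_i=\sum_{i'\le i}w_{k_{i'}}^{1/2},\qquad
  \theta_i=w_{k_i}^{1/2}/\Sigma_i,\qquad \bar M_i=1500\,\theta_i2^{k_i}.
\]
Let $i_0$ be the last index with $\theta_{i_0}>1/100$. It exists because
$\theta_1=1$. For $d=2^{k_i-k_{i-1}}\ge2^{16}$, monotonicity of the costs gives
$w_{k_{i-1}}\le d\,w_{k_i}$, and so $1/\theta_i\le(1+\sqrt d)/\theta_{i-1}$. Hence
\begin{equation}\label{eq:scales}
  \bar M_i\ge255\,\bar M_{i-1},\qquad 2\bar M_n\le3000\cdot2^{J-16}\le\kappa/10 .
\end{equation}

\emph{The matrix.} Queries of level below $k_{i_0}$ are answered by zero. Number
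the other queries $t=1,\dots,N$. At query $t$, append a scalar block of mass
$\bar M_{i_0}$ with coordinate $t$. These are the blocks of stage $i_0$.

For $i>i_0$, collect consecutive blocks of stage $i-1$ into a group, and close the
group as soon as its total mass is at least $\bar M_i$. Call the group
\emph{spoiled} if it contains a coordinate $t$ whose query has level $\ge k_i$. On
closing, apply Lemma~\ref{lem:short} to its concatenation, with $\theta=0$ if the
group is spoiled and with $1-\theta=(1-\theta_i)^2$ otherwise. The result is a
block of stage $i$. By induction and \eqref{eq:scales}, blocks of stage $i$ have
mass at most $2\bar M_i$. As $\theta\le2\theta_i\le1/50$, the lemma applies, and
it changes the matrix by at most $1500\,\theta_i/\bar M_i=2^{-k_i}$.

When the algorithm stops, concatenate all blocks that lie in no closed group,
followed by the scalar block of mass $\kappa/10$. Shortening leaves the vectors
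$a,b$ unchanged. The resulting matrix of size $N+1$ therefore has the form
$A=\sum_{i\ge i_0}\Delta_i$. Here $\Delta_{i_0}$ is the bidiagonal concatenation
of all scalar blocks, with $\|\Delta_{i_0}\|\le2/\bar M_{i_0}\le2^{-k_{i_0}}$. For
$i>i_0$, $\Delta_i$ is the block diagonal matrix of the changes made at stage $i$,
so $\|\Delta_i\|\le2^{-k_i}$. Define
\[
  F=UAV^\top,\qquad F_j=U\Big(\sum_{i\ge i_0:\,k_i\le j}\Delta_i\Big)V^\top,\qquad y=u_1,
\]
where $U$ and $V$ have orthonormal columns $u_t$ and $v_t$, chosen below. This is
an instance with the required norm and rank.

\emph{Consistency.} Fix a unit vector $u_1$. On receiving query $t$, choose $v_t$
and $u_{t+1}$ orthogonal to the earlier columns and to all vectors queried so far
in their respective spaces, including the current one. At the end, choose
$v_{N+1}$ in the same way and also orthogonal to $\hat x$. Dimensions of at least
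$2\cC/l_1+3$ suffice.

Suppose query $t$ has level $j$. Its answer involves only the first $t$ rows, or
the first $t-1$ columns, of the $\Delta_i$ with $k_i\le j$. For $i=i_0$ these are
known and supported on the first $t$ coordinates. For $i>i_0$, a group that meets
$\{1,\dots,t\}$ was closed before query $t$, or contains $t$ and is spoiled, or is
never closed. In the last two cases it contributes nothing to $\Delta_i$. So each
answer is determined when it is due, and it agrees with the final instance.

\emph{Total mass.} Let $T_i$ be the total mass of the blocks of stage $i$. At most
$N(k_i)$ groups of stage $i$ are spoiled, and each has mass at most $2\bar M_i$.
Hence, for $i>i_0$,
\[
  T_i\le(1-\theta_i)^2T_{i-1}+4\theta_i\bar M_iN(k_i).
\]
Since $(1-\theta_i)\Sigma_i=\Sigma_{i-1}$ and
$\Sigma_i^2\theta_i\bar M_i=1500\,l_{k_i}$, this becomes
\[
  \Sigma_i^2T_i\le\Sigma_{i-1}^2T_{i-1}+6000\,l_{k_i}N(k_i).
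\]
At the first stage,
$\Sigma_{i_0}^2T_{i_0}=1500\,l_{k_{i_0}}N(k_{i_0})/\theta_{i_0}$ with
$\theta_{i_0}>1/100$. By \eqref{eq:count} we conclude that
$\Sigma_n^2T_n\lesssim\cC$. The open group of stage $i$ has mass less than
$\bar M_i$. By \eqref{eq:scales}, the final concatenation therefore has mass
$T\le T_n+\kappa/5$, and its blocks have mass at most $\kappa/10$.

Since $\hat x\perp v_{N+1}$, Lemma~\ref{lem:decay} and \eqref{eq:dist} give
$\eps^2\ge\frac15e^{-4\mu T}$. For $\eps\le1/8$ it follows that
\[
  4\mu T_n\ge2\ln(1/\eps)-\ln5-\tfrac45\ge\tfrac45\ln(1/\eps).
\]
Thus $\cC\gtrsim\Sigma_n^2T_n\gtrsim q\kappa\Sigma_n^2$. \qed

\section{Proof of Proposition~\ref{prop:ran}}\label{app:ran}

\subsection{Covering a random word}

A sequence of levels $j_1,\dots,j_N$ \emph{covers} a word
$\omega_1\dots\omega_n$ if there are $t_1<\dots<t_n$ with $j_{t_k}\ge\omega_k$ for
all $k$. The following bound is a relative of the square root rule for broadcast
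schedules \cite{AW}.

\begin{lemma}\label{lem:cover}
Let the letters $\omega_k$ be independent with a finitely supported law
$(\pi_j)_j$. A fixed sequence with $N(j)$ entries $\ge j$ covers
$\omega_1\dots\omega_n$ with probability at most
\[
  \frac2n\Big(\sum_j\frac{\pi_j}{N(j)+1}\Big)^{-1}.
\]
\end{lemma}
\begin{proof}
Extend the word to an infinite one. A walker starts at position $0$. On reading
the letter $j$, it moves to the next position $t$ with $j_t\ge j$, and it dies if
there is none. The word is covered exactly when the walker survives $n$ letters.
Let $h_t$ be the probability that it visits $t$, and put $T=\sum_{t=0}^Nh_t$. By
Markov's inequality, the covering probability is at most $T/n$.

For each $j$, partition $\{0,\dots,N\}$ into $N(j)+1$ intervals, beginning at $0$
and at the positions with $j_t\ge j$. Write $s\sim_jt$ if $s$ and $t$ lie in the
same interval. If $s<t$ and $s\sim_jt$, a walker that reads $j$ at $s$ jumps
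beyond $t$ or dies. For fixed $t$ these events are pairwise disjoint, and they
exclude a visit to $t$. Since $\sum_j\pi_j=1$, we get
\[
  \sum_j\pi_j\sum_{s\le t,\ s\sim_jt}h_s\le1 .
\]
Multiply by $h_t$ and sum over $t$. With $I$ running over the intervals of the
$j$th partition,
\[
  T\ge\frac12\sum_j\pi_j\sum_I\Big(\sum_{t\in I}h_t\Big)^2
  \ge\frac{T^2}2\sum_j\frac{\pi_j}{N(j)+1}.\qedhere
\]
\end{proof}

\subsection{The tree}

From now on, letters range over $1,\dots,J-16$. Let $\beta_j$ be proportional to
$w_j^{1/3}$, normalized so that $\pi_j=2^{-j}\beta_j$ sums to one. Then
$B=\|\beta\|_2$ satisfies $1\le B\le2^{J-16}\le2^{-15}\kappa$. Put
\[
  n=\Big\lfloor\frac{\kappa\ln(1/\eps)}{528B}\Big\rfloor\simeq\frac{q\kappa}B .
\]
The tree has one \emph{hub} for each word of length at most $n$. The empty word is
the root, and the words of length $n$ are the leaves. Between the hubs $\omega$
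and $\omega j$ there is a \emph{gate} of type $j$. Each vertex $\nu$ receives a
transition probability $p_\nu$ and a holding time $H_\nu$:
\[
  (p_\nu,H_\nu)=\begin{cases}
  (1,\ 16B)&\text{for a hub that is not a leaf},\\
  (\pi_j,\ 16+4^j\pi_j/B)&\text{for a gate of type }j,\\
  (1,\ \kappa)&\text{for a leaf}.\end{cases}
\]
Write $\nu^-$ for the parent of $\nu$, and define
\[
  (Ax)_\nu=\frac{x_\nu}{H_\nu}-\Big(\frac{p_\nu}{H_\nu H_{\nu^-}}\Big)^{1/2}x_{\nu^-},
  \qquad y^0=H_{\rm root}^{-1/2}e_{\rm root},
\]
where the second term of $Ax$ is omitted at the root.

Let $\Delta_j$ contain the entries of $A$ that lead from a hub to its gate of type
$j$. It has at most one nonzero entry in each row and column, so
$\|\Delta_j\|\le2^{-j-2}$. The remainder $\Delta_0$ consists of the diagonal and
of the entries leading from gates to hubs. All $H_\nu\ge16$, so
$\|\Delta_0\|\le1/8$. Thus $\|A\|\le1$, and for $j\ge1$ the matrices
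$A_j=\sum_{0\le i\le j}\Delta_i$ satisfy $\|A-A_j\|\le2^{-j}$.

\begin{lemma}\label{lem:tree}
Let $x^0$ be the minimizer for $(F,y)=(A,y^0)$. Then $R^2\le\kappa$. Every set
$\mathcal U$ of leaves of probability at least $1/2$ under $\pi^{\otimes n}$
satisfies $\sum_{\nu\in\mathcal U}(x^0_\nu)^2\ge\kappa\sqrt\eps/8$.
\end{lemma}
\begin{proof}
A random word determines a path from the root to a leaf. Let $f_\nu$ be the
probability that this path contains $\nu$. Substitute
$x_\nu=(f_\nu H_\nu)^{1/2}\phi_\nu$, and put $\phi_{{\rm root}^-}=1$. Then
\[
  2\Phi(x)=\sum_\nu f_\nu\Big[\frac{(\phi_\nu-\phi_{\nu^-})^2}{H_\nu}
  +\mu^2H_\nu\phi_\nu^2\Big].
\]
We minimize from the leaves towards the root. Given $\phi_\nu$, the least
contribution of the strict descendants of $\nu$ has the form
$f_\nu V_\nu\phi_\nu^2$, with $V_\nu=0$ at the leaves. With
$g_\nu=\mu^2H_\nu+V_\nu$, one finds
\[
  \phi_\nu=\frac{\phi_{\nu^-}}{1+H_\nu g_\nu},\qquad
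  V_{\nu'}=\sum_{\nu:\,\nu^-=\nu'}p_\nu\frac{g_\nu}{1+H_\nu g_\nu}.
\]
If $V_\nu\le\mu$ and $h=\mu H_\nu$, then
$g_\nu/(1+H_\nu g_\nu)\le\mu(1+h)/(1+h+h^2)\le\mu$. By induction, all
$V_\nu\le\mu$ and $2\Phi(x^0)=V_{{\rm root}^-}\le\mu$. This gives $R^2\le\kappa$.

It also gives $1+H_\nu g_\nu\le1+h+h^2\le e^{2\mu H_\nu}$. At a leaf,
$1+H_\nu g_\nu=2$. So $\phi_\nu\ge\frac12e^{-2\mu\tau}$ at a leaf, where $\tau$ is
the sum of the holding times of its strict ancestors. Along the random path,
\[
  \E\tau=n\Big(16B+16+\sum_j\beta_j^2/B\Big)\le33nB .
\]
Jensen's inequality, applied conditionally on $\mathcal U$, now yields
\[
  \sum_{\nu\in\mathcal U}(x^0_\nu)^2\ge\frac\kappa4\E\big[1_{\mathcal U}e^{-4\mu\tau}\big]
  \ge\frac\kappa8e^{-8\mu\E\tau}\ge\frac\kappa8e^{-264\mu nB}\ge\frac\kappa8\sqrt\eps .
  \qedhere
\]
\end{proof}

\subsection{Arbitrary randomized algorithms}

Let $\cC>\cran(\lambda,\eps)$. We claim that some sequence of levels of cost at
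most $4\cC$ covers a random word of length $n$ with probability greater than
$1/2$. Given the claim, Lemma~\ref{lem:cover}, the Cauchy--Schwarz inequality and
\eqref{eq:count} show that
\[
  \cC+l_J\gtrsim\sum_{j\le J-16}l_j(N(j)+1)\ge\frac n4\Big(\sum_j\sqrt{\pi_jl_j}\Big)^2
  \simeq q\kappa\,\frac{\big(\sum_j\sqrt{\beta_jw_j}\big)^2}{\|\beta\|_2}
  =q\kappa\Big(\sum_jw_j^{2/3}\Big)^{3/2},
\]
which proves the proposition.

Suppose the claim is false. We hide the tree among many copies of itself by a
random rotation, in the spirit of the block Krylov reduction of \cite{Chewi}. Let
$d$ be the number of vertices, $N=\lfloor4\cC/l_1\rfloor$ and $p=4d(N+1)$. For a
Haar distributed orthogonal map $O$ of $\R^d\otimes\R^p$, put
\[
  F=O(A\otimes I)O^\top,\qquad F_j=O(A_j\otimes I)O^\top\ \ (j\ge1),\qquad
  y=O(y^0\otimes e_1).
\]
Then $x_*=O(x^0\otimes e_1)$ and $R^2\le\kappa$. Run a successful algorithm of
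expected cost at most $\cC$, and abort it before its cost exceeds $4\cC$. It makes
at most $N$ queries, and it finishes with probability at least $3/4$.

We generate $O$ during the run. First reveal $y$. For a query $v$, reveal
$O^\top v$, apply $A_j\otimes I$ or its transpose, and reveal the image of the
result under $O$. Each step reveals the image or preimage of a vector determined
by the past. So, conditionally on the past, $O$ remains uniform among the
orthogonal maps that agree with what has been revealed.

Let $E_t$ be the span of $y$ and of the first $t$ queries and answers. If query
$t$ has a nonzero component orthogonal to $E_{t-1}$, then $O^\top$ sends that
component in a uniformly random direction of $(O^\top E_{t-1})^\perp$. We realize
this direction by projecting a fresh standard Gaussian vector
$\xi_t\in\R^d\otimes\R^p$. In all cases the query then satisfies
$O^\top v\in O^\top E_{t-1}+\R\xi_t$. The output $\hat x$ is treated as one more
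query, without an answer. The independent vectors $\xi_1,\dots,\xi_{N+1}$ may be
drawn in advance. View them as $d\times p$ matrices, and let $W\subseteq\R^p$ be
the span of all their rows. The law of $W$ is rotation invariant, so the
orthogonal projection $P_W$ satisfies $\E\|P_We_1\|^2\le d(N+1)/p=1/4$.

Let $j_t$ be the level of query $t$. Put $\cZ_0=\{{\rm root}\}$, and let $\cZ_t$
consist of $\cZ_{t-1}$ and its neighbours along the edges present in $A_{j_t}$.
The space $\R^d\otimes W$ contains every $\xi_t$, and it is invariant under all
$A_j\otimes I$ and their transposes. By induction,
\[
  O^\top E_t\subseteq\R^{\cZ_t}\otimes e_1+\R^d\otimes W .
\]
If the algorithm finishes with final set $\cZ$, the corresponding space also
contains $O^\top\hat x$. The projection $P_{\cZ^c}\otimes P_{W^\perp}$ annihilates
this space, and therefore
\[
  \|\hat x-x_*\|^2\ge\big(1-\|P_We_1\|^2\big)\sum_{\nu\notin\cZ}(x^0_\nu)^2 .
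\]
Each $\cZ_t$ is a subtree containing the root, and a gate of type $j$ can enter it
only at a query of level $\ge j$. So a leaf lies in $\cZ$ only if the realized
sequence of levels covers its word. Whichever sequence was realized, the other
leaves have probability at least $1/2$, by our supposition.
Lemma~\ref{lem:tree} now gives
\[
  \eps^2\kappa\ge\E\|\hat x-x_*\|^2\ge\Big(\frac34-\frac14\Big)\frac{\kappa\sqrt\eps}8 .
\]
This says $\eps^{3/2}\ge1/16$, which contradicts $\eps\le1/8$. \qed

\end{document}
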